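\documentclass[12pt]{article}
\usepackage[a4paper, left=2cm, right=2cm, bottom=3cm, top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}

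\begin{document}
\title{A short proof of the controllability criterion for discrete-time linear systems on Lie groups with finite semisimple center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that a discrete-time linear system with compact control range, on a connected Lie group with finite semisimple center, is controllable if the reachable set of the identity is open and the differential of its automorphism has only eigenvalues of modulus $1$. This contains a theorem of Cavalheiro, Cossich and Santana. The proof computes the Lie algebra of the stabilizer of the reachable set.
\end{abstract}

\section{Introduction}

This note concerns the controllability of the systems
\begin{equation*}
    \Sigma:\ x_{k+1}=f_{u_k}(x_k)=f_{u_k}(e)\,f_0(x_k),\qquad u_k\in U,
\end{equation*}
introduced by Colonius, Cossich and Santana \cite{CoCS}. Here $f_0$ is an automorphism of a connected Lie group $G$, and $U$ is a compact neighborhood of $0$ in $\R^m$. Let $\cR$ be the set reachable from the identity $e$. Solvable groups were treated in \cite{ACCS}. For groups with finite semisimple center, Cavalheiro, Cossich and Santana \cite{CCS} obtained controllability when $\cR$ is open and $df_0=e^{\cD_1}\circ\cdots\circ e^{\cD_n}$, where the $\cD_i$ are commuting derivations with purely imaginary spectrum.

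In continuous time, the corresponding theorems are due to Da Silva \cite{DS16} for solvable groups and to Ayala and Da Silva \cite{AD17} for groups with finite semisimple center. Da Silva \cite{DS26} recently extended them to arbitrary initial points. The proofs in \cite{AD17,CCS,DS26} follow one plan. They start from the solvable case, which is itself a double induction, over the lower central series and over Jordan blocks, with the Baker--Campbell--Hausdorff formula. They then construct an auxiliary semigroup in a semisimple quotient, distinguish compact from noncompact quotients, and deal separately with the elliptic part of the drift. Finally they invoke a lemma of San Martin \cite[Lemma 4.1]{SM} on semigroups that have a unipotent interior point.

We prove the following statement directly. \textit{If $G$ is connected with finite semisimple center, $e\in\inte\cR$, and all eigenvalues of $df_0$ have modulus $1$, then $\Sigma$ is controllable.} No factorization of $df_0$ is assumed.

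The idea is to show that the group $L=\{g:\cR g=\cR\}$ is all of $G$. One lemma on bounded orbits puts into its Lie algebra the radical, the centralizer in a Levi factor of the nilpotent part $X$ of the drift, and the element $H$ of an $\mathfrak{sl}_2$-triple $(X,H,Y)$. One identity for the Weyl element of the triple adds $Y$, and these elements generate the Lie algebra of $G$. We need neither the solvable theorem nor any result on semigroups, only the textbook facts listed in Section \ref{liefacts}. We also avoid the passage from $e\in\inte\cR$ to local reachability in a fixed time, which \cite{CCS} uses without proof.

Several ingredients come from earlier work. The test in Lemma \ref{stab}(2) goes back to \cite{DS16}; see also \cite[Lemma 15]{ACCS} and \cite[Lemma 3.1]{DS26}. The group $L$ is closely related to the semigroup of Ayala and Da Silva \cite{AD16}, the largest drift-invariant subset of the reachable set. Lemma \ref{bounded} combines a variant of W\"ustner's lemma \cite[Lemma 3.1]{W} with an extension of a result of \cite{DS16}, quoted as \cite[Proposition 3.5]{AD17}, from orbits that are constant modulo an ideal to orbits that are bounded modulo a subspace. Passing from a nilpotent element to a compact one inside a copy of $\mathfrak{sl}_2(\R)$ is a known device and, as we recall it, is also the idea behind San Martin's lemma. Identity (\ref{weyl}) is a form of a classical relation in Chevalley groups \cite{St}.

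Section 2 fixes the notation and the facts we use. Section 3 contains the proof, followed by an example on $\mathrm{SL}_2(\R)$ and its universal cover which shows that the hypothesis on the center cannot be dropped.

\section{Preliminaries}

\subsection{General properties}

Let $G$ be a connected real Lie group with Lie algebra $\fg$, and let $U\subset\R^m$ be a compact neighborhood of $0$.

\begin{definition}
A \emph{linear system} $\Sigma: x_{k+1}=f_{u_k}(x_k)$ on $G$ is given by a continuous map $f:U\times G\to G$ such that $f_0$ is an automorphism and $f_u(g)=f_u(e)f_0(g)$ for all $u$ and $g$. It is \emph{controllable} if every point can be steered to every other point in finitely many steps.
\end{definition}

For $k\geq1$, let $\cR_k$ be the set of points reached from $e$ in $k$ steps, and $\cC_k$ the set of points that can be steered to $e$ in $k$ steps. Put $\cR=\bigcup_k\cR_k$ and $\cC=\bigcup_k\cC_k$. We write $T=(df_0)_e$, so that $f_0^k(\exp Z)=\exp(T^kZ)$ for $k\in\mathbb Z$ and $Z\in\fg$.

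\begin{proposition}\label{basic}
For every linear system the following hold.
\begin{enumerate}
\item The sets $\cR_k$ are compact, contain $e$, increase with $k$, and satisfy $\cR_{k+l}=\cR_kf_0^k(\cR_l)$. Consequently
\begin{equation}\label{self}
    \cR=\cR_k\,f_0^k(\cR)\qquad\text{for all }k\geq1.
\end{equation}
\item If $e\in\inte\cR$, then $\cR$ is open.
\item $\cC_k=f_0^{-k}(\cR_k^{-1})$. Moreover, $\cC$ is the set reachable from $e$ for the reversed system $x_{k+1}=f_{u_k}^{-1}(x_k)$, which is linear with automorphism $f_0^{-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $\cR_1=\{f_u(e):u\in U\}$ is compact and contains $e$. By induction, the set reached from $g$ in $k$ steps is $\cR_1f_0(\cR_1)\cdots f_0^{k-1}(\cR_1)\,f_0^k(g)=\cR_kf_0^k(g)$. This gives (1) and the formula for $\cC_k$. The rest of (3) follows from $f_u^{-1}(g)=f_0^{-1}(f_u(e)^{-1})f_0^{-1}(g)$ by reading trajectories backwards. For (2), a point $g\in\cR_k$ has the neighborhood $gf_0^k(\inte\cR)$, which lies in $\cR$.
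\end{proof}

\subsection{Facts from Lie theory}\label{liefacts}

All Lie algebras and modules below are real and finite-dimensional. For (F1), (F3) and (F4) see \cite[Chapter III]{J}.

\begin{itemize}
\item[(F1)] (Levi.) A Lie algebra is the vector space direct sum of its solvable radical and a semisimple subalgebra.

\item[(F2)] (Jordan.) An automorphism of a semisimple Lie algebra $\fs$ is a commuting product $E\,e^{\ad X}$, where $E$ is an automorphism diagonalizable over $\mathbb C$ with the same eigenvalues, $X\in\fs$, $\ad X$ is nilpotent on $\fs$, and $EX=X$.

\item[(F3)] (Jacobson--Morozov.) If $\fs$ is semisimple, $0\neq X\in\fs$ and $\ad X$ is nilpotent, then there are $H,Y\in\fs$ with $[H,X]=2X$, $[H,Y]=-2Y$ and $[X,Y]=H$.

\item[(F4)] A module over the span of such a triple is spanned by the vectors $Y^jv$ with $j\geq0$ and $Xv=0$.
\end{itemize}

Fact (F2) is the Jordan decomposition in the algebraic group $\mathrm{Aut}(\fs)$ \cite[\S4]{B}. The logarithm of the unipotent factor is a nilpotent derivation, so it has the form $\ad X$. It commutes with $E$, which gives $\ad(EX)=\ad X$ and hence $EX=X$.

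\section{Conditions for controllability}

\begin{definition}[\cite{AD17}]
The group $G$ has \emph{finite semisimple center} if the center of each connected semisimple Lie subgroup of $G$, closed or not, is finite.
\end{definition}

\begin{theorem}\label{main}
Let $\Sigma$ be a linear system on a connected Lie group $G$ with finite semisimple center. If $e\in\inte\cR$ and all eigenvalues of $T=(df_0)_e$ have modulus $1$, then $\Sigma$ is controllable.
\end{theorem}

For the next two lemmas we assume only that $e\in\inte\cR$, so that $\cR$ is open. Fix a norm on $\fg$ and an $\varepsilon>0$ such that $\exp W\in\cR$ whenever $|W|<\varepsilon$. Consider the stabilizer
\begin{equation*}
    L=\{g\in G:\ \cR g=\cR\}.
\end{equation*}
This subgroup is closed, because it is defined by the conditions $Fg\subset F$ and $Fg^{-1}\subset F$ for the closed set $F=G\setminus\cR$. Let $\fl$ be its Lie algebra and $L_0$ its identity component. Since $e\in\cR$, we have $L\subset\cR$.

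\begin{lemma}\label{stab}
\begin{enumerate}
\item $T\fl=\fl$ and $f_0(L_0)=L_0$.
\item If $f_0^{-k}(g)\in\cR$ for all large $k$, then $\cR g\subset\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\in L$, equation (\ref{self}) gives $\cR f_0(g)=\cR_1f_0(\cR g)=\cR$. Thus $f_0(L)\subset L$ and $T\fl\subset\fl$. Equality holds by dimension, which proves the first item. In the second, $\cR_kg\subset\cR_kf_0^k(\cR)=\cR$ for all large $k$, and the sets $\cR_k$ increase to $\cR$.
\end{proof}

\begin{lemma}\label{bounded}
Let $\fb\subset\fl$ be a subspace with $T\fb=\fb$, and let $Z\in\fg$ satisfy $[Z,\fb]\subset\fb$.
\begin{enumerate}
\item If $\dist(Z,\fb)<\varepsilon$, then $\exp Z\in\cR$.
\item If $\sup_{k\geq1}\dist(T^{-k}Z,\fb)<\infty$, then $Z\in\fl$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $Z=W+B$ with $|W|<\varepsilon$ and $B\in\fb$. The curve $\gamma(t)=\exp(-tZ)\exp(tW)$ starts at $e$, and its right logarithmic derivative is $\gamma'\gamma^{-1}=-e^{-t\ad Z}B\in\fb\subset\fl$. So $\gamma$ stays in $L$, and $\exp Z=\exp(W)\gamma(1)^{-1}\in\cR L=\cR$.

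(2) Each $T^{-k}Z$ also normalizes $\fb$. If $|t|$ is small enough, the first item gives
\[
f_0^{-k}(\exp(\pm tZ))=\exp(\pm tT^{-k}Z)\in\cR\qquad\text{for all }k\geq1.
\]
By Lemma \ref{stab}(2), $\cR\exp(\pm tZ)\subset\cR$. Hence $\exp(tZ)\in L$ for all small $|t|$.
\end{proof}

\subsection{The stabilizer and controllability}

Theorem \ref{main} needs only the case $\fh=\fg$ of the next proposition. The general case has the same proof.

\begin{proposition}\label{key}
Suppose that $G$ has finite semisimple center and $e\in\inte\cR$. Let $\fh\subset\fg$ be a $T$-invariant subalgebra on which all eigenvalues of $T$ have modulus $1$. Then $\fh\subset\fl$.
\end{proposition}

\begin{proof}
By (F1), write $\fh=\fs\oplus\fr$, with $\fs$ a semisimple subalgebra and $\fr$ the radical. The terms of the derived series of $\fr$, including $\fr$ itself, are $T$-invariant.

\medskip
\noindent\emph{Step 1: $\fr\subset\fl$.} Otherwise, let $\fa$ be the last term of that series not contained in $\fl$, and put $\fb=\fa\cap\fl$. Then $[\fa,\fa]\subset\fb\neq\fa$. The real or the imaginary part of a complex eigenvector of $T$ on $\fa/\fb$ is a nonzero class $Z+\fb$ whose orbit under $T^{-1}$ is bounded. Lemma \ref{bounded}(2) gives $Z\in\fa\cap\fl=\fb$, a contradiction.

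\medskip
\noindent\emph{Step 2: the centralizer of $X$, and $H$.} By (F2), the automorphism induced by $T$ on $\fs\cong\fh/\fr$ has the form $Ee^{\ad X}$. Thus
\begin{equation}\label{jordan}
    T^{-k}e^{k\ad X}Z\in E^{-k}Z+\fr\qquad(Z\in\fs,\ k\geq1).
\end{equation}
The powers $E^{-k}$ are bounded, because $E$ is diagonalizable with eigenvalues of modulus $1$. Lemma \ref{bounded}(2) with $\fb=\fr$ therefore gives
\begin{equation}\label{cent}
    \{Z\in\fs:[X,Z]=0\}\subset\fl.
\end{equation}
If $X=0$ we are done. Otherwise, take $H$ and $Y$ as in (F3). The subspace $\fb=\R X+\fr$ lies in $\fl$, is normalized by $H$, and is $T$-invariant because $EX=X$. Since $e^{k\ad X}H=H-2kX$, relation (\ref{jordan}) gives $T^{-k}H\in E^{-k}H+\fb$. By Lemma \ref{bounded}(2) again, $H\in\fl$.

\medskip
\noindent\emph{Step 3: $Y\in\fl$.} Consider the Weyl element
\[
w=\exp(X)\exp(-Y)\exp(X).
\]
As in $\mathrm{SL}_2(\R)$, where $w=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, the map $\Ad(w)=e^{\ad X}e^{-\ad Y}e^{\ad X}$ sends $(X,H,Y)$ to $(-Y,-H,-X)$. For $k\geq1$ let $a=\exp(\frac12(\log k)H)$. Then $\Ad(a)X=kX$, $\Ad(a)Y=Y/k$ and $aw=wa^{-1}$, so
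\[
\exp(kX)\exp(-Y/k)\exp(kX)=awa^{-1}=wa^{-2}.
\]
Equivalently,
\begin{equation}\label{weyl}
    w=\exp\Big(-\frac1k\,e^{k\ad X}Y\Big)\,\exp(2kX)\,a^2 .
\end{equation}
The last two factors belong to $L_0$ by Step 2. By Lemma \ref{stab}(1),
\begin{equation*}
    f_0^{-k}(w)\in\exp(Z_k)\,L_0,\qquad\text{where } Z_k=-\frac1k\,T^{-k}e^{k\ad X}Y\in\fh.
\end{equation*}
By (\ref{jordan}), $\dist(Z_k,\fr)\leq|E^{-k}Y|/k\to0$. Lemma \ref{bounded}(1) with $\fb=\fr$ shows that $f_0^{-k}(w)\in\cR L_0=\cR$ for all large $k$. Hence $\cR w\subset\cR$ by Lemma \ref{stab}(2).

Since $\Ad(w^2)$ fixes $X$, $H$ and $Y$, the element $w^2$ is central in the connected subgroup with Lie algebra $\mathrm{span}(X,H,Y)\cong\mathfrak{sl}_2(\R)$. That center is finite by hypothesis, so $w^N=e$ for some $N\geq1$. Then
\begin{equation}\label{order}
    \cR=\cR w^N\subset\cR w\subset\cR.
\end{equation}
Thus $w\in L$, and $Y=-\Ad(w)X\in\fl$.

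\medskip
By (F4), applied to the adjoint action of the triple on $\fs$, the element $Y$ and the centralizer in (\ref{cent}) generate $\fs$ as a Lie algebra. Hence $\fs\subset\fl$, and so $\fh\subset\fl$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{key} gives $\fl=\fg$. Since $G$ is connected, $G=L\subset\cR$.

By Baire's theorem, one of the compact sets $\cR_k$ has an interior point $g$. Choose $l$ with $f_0^{-k}(g^{-1})\in\cR_l$. Then $\cR_{k+l}\supset\cR_kg^{-1}$ is a neighborhood of $e$, and so is $\cC_{k+l}=f_0^{-(k+l)}(\cR_{k+l}^{-1})$. By Proposition \ref{basic}(3), the reversed system satisfies the hypotheses of the theorem, so the first paragraph gives $\cC=G$. Every point can therefore be steered to $e$, and from $e$ to any other point.
\end{proof}

The main theorem of \cite{CCS} is a special case. That paper states it with two forms of the spectral hypothesis, and we include both.

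\begin{corollary}
Let $\Sigma$ be a linear system on a connected Lie group with finite semisimple center. Suppose that $\cR$ is open and $T=e^{\cD_1}\circ\cdots\circ e^{\cD_n}$ with commuting derivations $\cD_i$. If all eigenvalues of each $\cD_i$ have zero real part, or more generally if all eigenvalues of $T$ have modulus $1$, then $\Sigma$ is controllable.
\end{corollary}

\begin{proof}
The $\cD_i$ are simultaneously triangularizable over $\mathbb C$. So each eigenvalue of $T$ has the form $e^{\lambda_1+\dots+\lambda_n}$, with $\lambda_i$ an eigenvalue of $\cD_i$, and Theorem \ref{main} applies in both cases.
\end{proof}

\begin{remark}
The hypothesis on the center enters only in (\ref{order}), where it is enough that $w^N\in L$. Hence Theorem \ref{main} remains true if one assumes only that the quotient of $G$ by its radical has finite center. Indeed, every finite-dimensional representation of $\mathfrak{sl}_2(\R)$ integrates to $\mathrm{SL}_2(\R)$, so $\Ad(w)^4=1$ on $\fg$ and $w^4$ is central in $G$. A positive power of $w$ then lies in the radical, which is contained in $L$ by Step 1.
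\end{remark}

\begin{remark}
Suppose that $G$ has finite semisimple center and $e\in\inte\cR$, with no condition on the spectrum. Let $\fg^0$ and $\fg^+$ be the sums of the real generalized eigenspaces of $T$ for the eigenvalues of modulus $1$ and of modulus greater than $1$. Proposition \ref{key} applies to the subalgebra $\fg^0$, and Lemma \ref{bounded}(2) with $\fb=0$ gives $\fg^+\subset\fl$. This recovers the inclusion $G^{0,+}\subset\cR$ of \cite{CCS}, where $G^{0,+}$ is the connected subgroup with Lie algebra $\fg^0\oplus\fg^+$.

This argument uses only that $\cR$ is an open neighborhood of $e$ and is the increasing union of sets $\cR_k$ satisfying (\ref{self}). These properties also hold for a continuous-time linear system with open reachable set, if $f_0$ is the time-one map of the drift \cite[Proposition 2.5]{AD17}. So the same argument proves \cite[Theorem 3.9]{AD17}.
\end{remark}

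\begin{example}
Let $G$ be $\mathrm{SL}_2(\R)$ or its universal cover. Let $U$ be a closed ball about $0$ in $\mathfrak{sl}_2(\R)\cong\R^3$, and put
\begin{equation*}
    f_u(g)=\exp(u)\exp(X)\,g\exp(-X),\qquad X=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\end{equation*}
The only eigenvalue of $T=e^{\ad X}$ is $1$, and $\cR_1=\exp U$ is a neighborhood of $e$. On $\mathrm{SL}_2(\R)$ the system is controllable by Theorem \ref{main}, however small $U$ is.

On the universal cover this fails. The action of $\mathrm{SL}_2(\R)$ on the directions $(\cos\theta,\sin\theta)$ lifts to a transitive action of the cover on the line $\theta\in\R$ by increasing homeomorphisms. We have $\exp(X)\cdot0=0$ and $\exp(X)\cdot\frac\pi2=\frac\pi4$. Take $U$ so small that $\exp(u)\cdot\frac\pi4<\frac\pi2$ for all $u\in U$. If $g\cdot0<\frac\pi2$, then
\begin{equation*}
    f_u(g)\cdot0=\exp(u)\exp(X)\cdot(g\cdot0)<\exp(u)\cdot\tfrac\pi4<\tfrac\pi2 .
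\end{equation*}
By induction, $\cR\subset\{g:g\cdot0<\frac\pi2\}\neq G$. So Theorem \ref{main} is false if the hypothesis on the center is omitted.
\end{example}

\end{document}
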